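# Exact Stochastic Complexity of Bayesian and Variational Bayesian Hidden Markov Models with Structural Zeros

Claude

*Autonomous unpublished manuscript*

***Abstract*— The structure of a hidden Markov model is the set of transitions and emissions that never occur. We determine the leading coefficients of the Bayesian and the variational stochastic complexity on long sequences, for ergodic and identifiable models of arbitrary structure and all symmetric Dirichlet priors. Each zero contributes through a large deviation exponent between 1/2 and 1. This gives the exact error of the variational approximation, and the hyperparameter below which it removes absent edges. Unlike the coefficients of singular learning theory, ours need not be rational. For a three-state model with rational parameters and the uniform prior, both are transcendental.**

## I. Introduction

A hidden Markov model (HMM) is often trained with all transitions and emissions allowed, in the hope that learning will reveal which are absent. The basic quantity for studying such learning is the stochastic complexity, the negative log marginal likelihood. For $n$ independent observations from a model satisfying Watanabe's analyticity conditions, it exceeds that of the true distribution by about $\lambda\log n$. For a smooth positive prior, $\lambda$ is a rational number given by resolution of singularities [1]. Upper bounds on $\lambda$ for HMMs were found in [2].

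Hosino, Watanabe and Watanabe [3] studied the corresponding coefficient for variational Bayesian learning [4], allowing redundant states. They wanted to measure the accuracy of the approximation and to explain why it discovers structure. The first aim needs the exact Bayesian coefficient, which was not available. For the second, their result on fully connected HMMs assumes positive true probabilities, so the true model has no absent edges.

For one long sequence, asymptotic normality [5] and the BIC expansion [6] are known at regular interior points. Posterior concentration with an unknown number of states is treated in [7]. The extension of variational free energy asymptotics to HMMs is raised as a question in [8]. To our knowledge, neither coefficient has been determined on long sequences when the true HMM has zeros.

In this paper we determine both, assuming that the number of states is correct. If $d$ is the number of parameters and $Z$ the set of zeros, they are

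$$\lambda=\frac{d-|Z|}{2}+\sum_{e\in Z}\alpha_es_e,\qquad \overline\lambda=\lambda+\sum_{e\in Z}\min\{\alpha_e,\tfrac12\}(1-s_e).$$

Here $\alpha_e$ is the Dirichlet hyperparameter of the entry $e$. The exponent $s_e$ is such that $N^{-s_e}$ is the smallest value of that entry detectable from $N$ symbols. It can vary continuously with the true parameter, and we compute it in closed form for a left-to-right model.

The mechanism has known relatives. Heavy-tailed likelihood ratios produce stable limits at the boundary of two-component mixtures [9]. Continuously varying exponents arise for products of random matrices in the work of Kesten [10] and of Derrida and Hilhorst [11]. In contrast, the boundary expansions of the HMM entropy rate in [12], proved under a rank one condition, contain only integer powers and logarithms.

## II. HMMs and Structural Zeros

### A. Discrete HMMs

There are $K\ge2$ states and $M\ge2$ letters. A parameter $\theta=(A,B)$ consists of the probabilities $a_{ij}$ of moving from $i$ to $j$ and $b_{im}$ of emitting $m$ in state $i$. The parameter space $\Theta$ has dimension $d=K(K-1)+K(M-1)$. We take the initial state to be uniform, so a word $x$ of length $|x|=L$ has probability

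$$p(x|\theta)=\frac1K\sum_{y_1,\dots,y_L}\ \prod_{t=1}^Lb_{y_tx_t}\prod_{t=2}^La_{y_{t-1}y_t}.\tag{1}$$

A *relabeling* of $\theta$ is obtained by permuting the states, and has the same probabilities. We write $\theta_e$ for an entry of $A$ or $B$.

The true parameter is $\theta^*$, and $p_0=p(\cdot|\theta^*)$. The data $X$ consist of $n\ge1$ independent sequences of length $T$, with hidden paths $Y$. We put $N=nT$. The law of the data is $P_\theta$, and $P_0=P_{\theta^*}$.

### B. The Exponent of a Zero

Let $Z=\{e:\theta^*_e=0\}$. For $e\in Z$, let $w_e(x)$ be the derivative at $\theta^*$ of the polynomial (1) with respect to $\theta_e$, all other entries being fixed. It is the total weight of the paths that use $e$ once and no other zero, with the factor $\theta_e$ omitted. In particular, $\sum_{|x|=L}w_e(x)\le L$.

Call $e$ *visible* if $p_0(x)=0<w_e(x)$ for some $x$. A zero that is not visible can still be revealed by rare long words. For example, suppose that the transition $2\to1$ is absent. A word that resembles state 2 for a long time and then resembles state 1 may be explained exponentially better by one forbidden step. We measure this effect by

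$$I_e(h)=\liminf_{L\to\infty}\,-\frac1L\log\sum_{|x|=L,\ w_e(x)\ge e^{hL}p_0(x)}w_e(x)\ \in[0,\infty],\qquad h>0 .$$

Let $\tau\in[0,\infty]$, which will be the limit of $T/\log N$. Put $s_e=1$ if $e$ is visible. Otherwise put

$$s_e=\max\Big\{\frac12,\ \sup_{h>0,\ 0<t<\tau}\min\Big(1-tI_e(h),\ \frac{1+t(h-I_e(h))}2\Big)\Big\}.\tag{2}$$

For $\tau=0$ this equals $1/2$. For $\tau=\infty$, equating the two terms of the minimum gives

$$s_e=\frac1{\kappa_e},\qquad\kappa_e=\min\Big\{2,\ 1+\inf_{h>0}\frac{I_e(h)}h\Big\}.\tag{3}$$

## III. Bayesian and Variational Stochastic Complexities

### A. Bayesian Learning

Let $\varphi$ be the prior and $\Lambda(\theta)=p(X|\theta)/p_0(X)$ the likelihood ratio. The normalized stochastic complexity is

$$F=-\log\int\Lambda(\theta)\varphi(\theta)\,d\theta .$$

Its expectation is the averaged stochastic complexity of [3], that is, the redundancy of the Bayes code.

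### B. Variational Bayesian Learning

The variational stochastic complexity is

$$\overline F=\min_{q,r}\Big\{\mathrm{KL}(r\|\varphi)+\Big\langle\log\frac{q(Y)\,p_0(X)}{p(X,Y|\theta)}\Big\rangle_{q(Y)r(\theta)}\Big\},\tag{4}$$

where $\langle\cdot\rangle$ denotes expectation. The difference $\overline F-F\ge0$ is the Kullback information from the best product $q(Y)r(\theta)$ to the joint posterior.

## IV. Main Results

We use the following conditions.

(A1) $A^*$ is irreducible and aperiodic.

(A2) If some $\theta\in\Theta$, started from one of its stationary distributions, has the same output law as the stationary true HMM, then $\theta$ is a relabeling of $\theta^*$.

(A3) For some $m_0$, the map from $\theta$ to the stationary law of $m_0$ consecutive letters has an injective differential at $\theta^*$.

(A4) Under the prior, the rows of $A$ and $B$ are independent and symmetric Dirichlet, with hyperparameters $\phi_0>0$ and $\xi_0>0$ respectively. We put $\alpha_e=\phi_0$ for transitions and $\alpha_e=\xi_0$ for emissions.

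(A5) $T\to\infty$ and $T/\log N\to\tau\in[0,\infty]$.

A single long sequence has $\tau=\infty$. Conditions (A2) and (A3) follow from the usual rank condition, by the familiar spectral argument (see [13]).

**Lemma 1.** If (A1) holds and $A^*$ and $B^*$ have rank $K$, then (A2) and (A3) hold.

(Proof of Lemma 1). Let $\pi$ be a stationary distribution and $D_m=\mathrm{diag}(b_{1m},\dots,b_{Km})$. The probabilities of the three-letter words with middle letter $m$ form the matrix $W_m=B^\top\mathrm{diag}(\pi)AD_mAB$. At $\theta^*$, the sum $W=\sum_mW_m$ has an invertible $K\times K$ submatrix $W'$.

Whenever $W'$ is invertible, the corresponding submatrices satisfy $W'^{-1}W'_m=V^{-1}D_mV$, with $V$ independent of $m$. The rows of $B^*$ are distinct, so some linear combination of these matrices has simple spectrum. Thus the law determines $B$ up to relabeling, analytically near the true law. The pair law $B^\top\mathrm{diag}(\pi)AB$ then determines $A$ analytically. This gives (A2), and a local analytic left inverse, which gives (A3).

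(End of proof of Lemma 1).

### A. The Two Coefficients

Below, $c,C>0$ and $\gamma\in(0,1)$ are constants that do not depend on $n$ or $T$. "With high probability" (w.h.p.) means with $P_0$-probability tending to one. The total variation distance is written $\|P-Q\|$.

In each row we eliminate one entry that is positive at $\theta^*$, and use the remaining $d$ entries as coordinates. Put $s_e=1/2$ for coordinates outside $Z$, and define the box

$$\Theta_\delta=\{\theta\in\Theta:\ |\theta_e-\theta_e^*|\le N^{-s_e+\delta}\text{ for all coordinates }e\}.$$

We also need a net. Round every entry of $\theta$ up to a multiple of $1/N$ and normalize the rows, obtaining $\theta'$. Then $\theta'_e\ge\theta_eN/(N+K+M)$, so

$$|\theta'-\theta|\le C/N,\qquad p(X,Y|\theta)\le C\,p(X,Y|\theta').\tag{5}$$

The set $\mathcal N$ of all such $\theta'$ has at most $N^C$ points and is invariant under relabeling.

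Both coefficients follow from the next proposition, which is proved in Section IV-C.

**Proposition 1.** Assume (A1)–(A3) and (A5). Fix $D>0$ and $0<\delta<1/8$.

(a) $\sup_{\theta\in\Theta_{-\delta}}\|P_\theta-P_0\|\to0$.

(b) W.h.p., $\Lambda(\theta)\le N^{-D}$ for all $\theta$ outside the relabelings of $\Theta_\delta$.

(c) W.h.p., $\Lambda(\theta)\le N^\delta$ for all $\theta\in\Theta$.

**Theorem 1.** Under (A1)–(A5), in $L^1(P_0)$,

$$\frac F{\log N}\to\lambda=\frac{d-|Z|}2+\sum_{e\in Z}\alpha_es_e .$$

For every $\eta>0$, the posterior probability that, after relabeling, $N^{-s_e-\eta}\le\theta_e\le N^{-s_e+\eta}$ for all $e\in Z$ tends to one in probability.

(Proof of Theorem 1). Near $\theta^*$ the prior density is comparable to $\prod_{e\in Z}\theta_e^{\alpha_e-1}$. Hence $\varphi(\Theta_{\pm\delta})=N^{-\lambda+O(\delta)}$.

By (a), the prior mixture of $P_\theta$ over $\Theta_{-\delta}$ is at distance $o(1)$ from $P_0$. Its likelihood ratio therefore exceeds $1/2$ w.h.p. Together with (b) and (c), this gives w.h.p.

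$$\tfrac12\varphi(\Theta_{-\delta})\le e^{-F}\le K!\,N^\delta\varphi(\Theta_\delta)+N^{-D}.$$

Taking $D$ large and $\delta$ small proves convergence in probability. The part of $\Theta_\delta$ where $\theta_e<N^{-s_e-\eta}$ has prior mass $N^{-\lambda-\alpha_e\eta+O(\delta)}$. Taking $\delta$ much smaller than $\eta$ proves the posterior statement.

Within distance $1/N$ of $\theta^*$ we have $\Lambda\ge c$, so $F\le C\log N$ always. Markov's inequality gives $P_0(F<-y)\le e^{-y}$. Hence $F/\log N$ is uniformly integrable.

(End of proof of Theorem 1).

**Theorem 2.** Under (A1)–(A5), in $L^1(P_0)$,

$$\frac{\overline F}{\log N}\to\overline\lambda=\lambda+\sum_{e\in Z}\min\{\alpha_e,\tfrac12\}(1-s_e).$$

Let $\overline\theta$ be the mean of any optimal $r$. After relabeling, for each $e\in Z$, in probability,

$$-\frac{\log\overline\theta_e}{\log N}\to\begin{cases}1&(\alpha_e<1/2),\\ s_e&(\alpha_e>1/2).\end{cases}$$

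(Proof of Theorem 2). The claimed coefficient can be rewritten as

$$\overline\lambda=\frac d2+\sum_{e\in Z}\ \min_{s_e\le t\le1}(\alpha_e-\tfrac12)\,t.\tag{6}$$

For fixed $q$, the optimal $r$ has independent Dirichlet rows with parameters $n_e+\alpha_e$, where $n_e$ is the expected count of $e$ under $q$. The resulting objective is continuous in $q$, so a minimizer exists.

As in [3], we apply Stirling's formula. Let $\Psi$ be the digamma function. Uniformly in $y\ge0$,

$$\log\Gamma(y+\alpha)-y\Psi(y+\alpha)=(\alpha-\tfrac12)\log(y+\alpha)-y+O(1).$$

Consequently, for any nonnegative counts whose row totals lie between $cN$ and $CN$,

$$\mathrm{KL}(r\|\varphi)=\frac d2\log N+\sum_e(\tfrac12-\alpha_e)\log\langle\theta_e\rangle_r+O(1),\tag{7}$$

where the sum is over all entries.

*Upper bound.* Take $\theta^\circ\in\Theta$, and choose $r$ with $n_e=N\theta^\circ_e+1$. Since $\Psi(y)\le\log y\le\Psi(y+1)$, we have $\exp\langle\log\theta_e\rangle_r\ge\theta^\circ_eN/(N+C)$. The choice $q(Y)=p(Y|X,\theta^\circ)$ then gives

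$$\overline F\le\mathrm{KL}(r\|\varphi)-\log\Lambda(\theta^\circ)+O(1).$$

With $\theta^\circ=\theta^*$ we get $F\le\overline F\le C\log N$, which proves uniform integrability.

Next put $\theta^\circ_e=N^{-s_e-\delta}$ for the zeros with $\alpha_e>1/2$, and keep the other coordinates at their true values. By (a), $\Lambda(\theta^\circ)\ge1/2$ w.h.p. By (6) and (7), $\overline F\le(\overline\lambda+O(\delta))\log N$ w.h.p.

*Lower bound.* Let $(q,r)$ be optimal. Since $\log p(X,Y|\theta)$ is concave in $\theta$,

$$\overline F-\mathrm{KL}(r\|\varphi)\ge\sum_Yq(Y)\log\frac{q(Y)p_0(X)}{p(X,Y|\overline\theta)}\ge-\log\Lambda(\overline\theta).\tag{8}$$

As $\overline F\le C\log N$, part (b) shows that w.h.p. $\overline\theta\in\Theta_\delta$ after relabeling.

To use (7) we must bound the row totals. Let $\mathcal Y$ be the set of $Y$ in which some state is visited fewer than $c_1N$ times at times $t<T$. A fixed power of $A$ has entries bounded below near $\theta^*$. Comparison with a binomial variable gives $P_\theta(\mathcal Y)\le e^{-2cN}$ there, if $c_1$ is small.

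By (5), Markov's inequality and a union bound over $\mathcal N$, w.h.p. $\sum_{Y\in\mathcal Y}p(X,Y|\theta)\le e^{-cN}p_0(X)$ for all $\theta\in\Theta_\delta$. Apply the log-sum inequality on $\mathcal Y$ and on its complement, and use (c). The middle term of (8) is then at least

$$cNq(\mathcal Y)-\delta\log N-\log2 .$$

Hence $q(\mathcal Y)=O(\log N/N)$, and all row totals are of order $N$.

Write $\overline\theta_e=N^{-t_e}$ for $e\in Z$. Then $s_e-\delta\le t_e\le1+o(1)$, because $\overline\theta\in\Theta_\delta$ and $\overline\theta_e\ge c/N$. By (7), (8) and (c), w.h.p.

$$\frac{\overline F}{\log N}\ge\frac d2+\sum_{e\in Z}(\alpha_e-\tfrac12)t_e-\delta-o(1)\ge\overline\lambda-O(\delta).$$

This proves convergence. Comparison with the upper bound shows that each term of the sum is within $O(\delta)$ of its minimum in (6). This gives the limits of $t_e$.

(End of proof of Theorem 2).

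### B. A Left-to-Right HMM with a Separator

We now compute the exponents for a two-state left-to-right model whose repetitions are separated by a pause state.

(A6) $K=3$, $M\ge3$, $a^*_{21}=0$, all other transitions are positive, and $\det A^*\ne0$. State 3 emits only the letter $M$. States 1 and 2 emit exactly the letters $m<M$. For these letters put $u(m)=a^*_{11}b^*_{1m}$ and $v(m)=a^*_{22}b^*_{2m}$. The difference $u-v$ takes both signs.

By Lemma 1, (A6) implies (A1)–(A3). By convexity there are unique $\sigma_1,\sigma_2>0$ with

$$\sum_{m<M}u(m)\Big(\frac{u(m)}{v(m)}\Big)^{\sigma_1}=1,\qquad\sum_{m<M}v(m)\Big(\frac{v(m)}{u(m)}\Big)^{\sigma_2}=1.\tag{9}$$

**Theorem 3.** Assume (A4)–(A6) with $\tau=\infty$, and put $\kappa=\min\{2,1+\sigma_1+\sigma_2\}$. Then $s_e=1/2$ for $b_{1M}$ and $b_{2M}$, and $s_e=1/\kappa$ for the other $M$ zeros. Thus

$$\lambda=M+\frac12+\xi_0+\frac{\phi_0+(M-1)\xi_0}\kappa .$$

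For $M=3$ and the uniform prior, $\lambda$ takes every value in $[6,15/2)$ as $\theta^*$ varies. For this prior and

$$A^*=\frac17\begin{pmatrix}4&1&2\\0&4&3\\3&2&2\end{pmatrix},\qquad B^*=\frac16\begin{pmatrix}5&1&0\\1&5&0\\0&0&6\end{pmatrix},\tag{10}$$

both coefficients are transcendental:

$$\lambda=\frac92+\frac{3\log5}{\log20}=6.111\ldots,\qquad\overline\lambda=\frac{13}2+\frac{3\log5}{2\log20}=7.305\ldots$$

(Proof of Theorem 3). Every word has positive probability, so no zero is visible. Extend $u$ and $v$ multiplicatively to words.

Let $e$ be $b_{1M}$ or $b_{2M}$. In a path that uses $e$, replace the offending state by 3. This gives an allowed path of comparable weight, so $w_e(x)\le C|x|p_0(x)$. Hence $I_e\equiv\infty$ and $s_e=1/2$.

Now let $e$ be $a_{21}$, or $b_{3m}$ with $m<M$. By (3), it suffices to show that $\inf_hI_e(h)/h=\sigma_1+\sigma_2$.

*Lower bound on $I_e$.* Classify the paths of length $L$ by the position of $e$, the length of the maximal run of state 2 just before it, and the length of the maximal run of state 1 just after it. The runs may be empty. This splits $w_e$ into at most $L^3$ terms $w^\iota$. Let $z$ and $z'$ be the words emitted during the two runs.

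Overwrite both runs and the position of $e$ entirely by state 1, or entirely by state 2. The stretch is not preceded by state 2 or followed by state 1, so both new paths are allowed. For fixed $\iota$ both maps are injective. Therefore

$$w^\iota(x)\le Cp_0(x)\min\{v(z)/u(z),\ u(z')/v(z')\}.$$

If $w_e(x)\ge e^{hL}p_0(x)$, then for the largest term $w^\iota(x)$ both ratios are at least $e^{hL}/(CL^3)$. The sum of $w^\iota(x)$ over all $x$ with given $z,z'$ is at most $Cv(z)u(z')$. By (9) and Markov's inequality, the sum defining $I_e(h)$ is at most $CL^6(CL^3e^{-hL})^{\sigma_1+\sigma_2}$. Hence $I_e(h)\ge(\sigma_1+\sigma_2)h$.

*Upper bound on $I_e$.* The summands in (9) define two distributions on letters. Let $h_1$ be the mean of $\log(u/v)$ under the first, and $h_2$ the mean of $\log(v/u)$ under the second. Both are positive by convexity.

Draw $z$ with $\lfloor j/h_2\rfloor$ independent letters from the second distribution, and $z'$ with $\lfloor j/h_1\rfloor$ independent letters from the first. Put $x=zmz'$, where $m<M$ is arbitrary if $e=a_{21}$. By the law of large numbers, with probability tending to one as $j\to\infty$, the partial sums of $\log(u/v)$ along $x$ equal $-j+o(j)$ at the end of $z$, end at $o(j)$, and never exceed $o(j)$.

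An allowed path for $x$ consists of 1's followed by 2's. For the words just described we therefore have

$$p_0(x)\le e^{o(j)}v(x),\qquad w_e(x)\ge c\,v(z)u(z')=e^{j+o(j)}v(x).$$

Each was drawn with probability $v(z)u(z')e^{(\sigma_1+\sigma_2)j+o(j)}$. Their total $w_e$-weight is thus at least $e^{-(\sigma_1+\sigma_2)j+o(j)}$. With $1/h_0=1/h_1+1/h_2$, this gives $I_e(h)\le(\sigma_1+\sigma_2)h_0$ for all $h<h_0$. Letting $h\uparrow h_0$ proves the formula for $s_e$.

Finally take $B^*$ as in (10) and $a^*_{11}=a^*_{22}=a\in(0,1)$. The other transitions can be chosen to satisfy (A6). Then $\sigma_1=\sigma_2=\sigma$, where $a(5^{1+\sigma}+5^{-\sigma})=6$. Every $\sigma>0$ occurs, so $\lambda=9/2+3/\kappa$ fills $[6,15/2)$.

The matrix $A^*$ in (10) has determinant $-1/49$ and $a=4/7$. This gives $5^\sigma=2$ and $1/\kappa=\log5/\log20$. This number is irrational and satisfies $20^{1/\kappa}=5$, so it is transcendental by the Gelfond–Schneider theorem.

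(End of proof of Theorem 3).

### C. Proof of Proposition 1

We first show that the data are nearly Markov of logarithmic order. We then identify $N^{-s_e}$ as the detection threshold for blocks of logarithmic length, and finally control the likelihood on the box.

A *block* $I$ is an interval of times in one sequence. Let $f_I(x|\theta)$ be the probability that it reads $x$. Let $\mu_t(\theta)$ be the law of the state at time $t$.

By (A1), $A^t$ converges geometrically, uniformly over complex matrices near $A^*$ with unit row sums. Using also Cauchy's estimates, we obtain the following on a small open convex neighborhood $\mathcal U$ of $\theta^*$ in $\Theta$.

(P1) The entries of $\mu_t$ are at least $c$. The function $\mu_t$ and its first two derivatives are bounded and converge uniformly to those of the stationary distribution. In particular, $cp_0(x)\le f_I(x|\theta^*)\le Kp_0(x)$.

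(P2) Call a family of blocks *separated* if any two in the same sequence are at least $\log^2N$ apart. The joint law of such a family is within $CN\gamma^{\log^2N}$ of the product of its marginals.

(P3) If $I$ has length $L$ and $L|\theta-\theta^*|$ is small, then

$$f_I(x|\theta)\ge(1-CL|\theta-\theta^*|)\Big(f_I(x|\theta^*)+c\sum_{e\in Z}\theta_ew_e(x)\Big).$$

This follows from (P1) by keeping only the paths that use at most one zero.

Let $\tilde P_\theta$, with mass function $\tilde p(X|\theta)$, be the law in which each letter is drawn from its $P_\theta$-conditional law given the preceding $L_1$ letters of its sequence. If fewer letters precede it, we condition on all of them. Conditional laws given null events are arbitrary.

**Lemma 2.** If $\mathcal U$ is small enough, then $\|P_\theta-\tilde P_\theta\|\le CN\gamma^{L_1}$ for all $\theta\in\mathcal U$.

The proof adapts the martingale and exterior product argument used for quantum trajectories in [14]. It needs no positivity of the entries.

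(Proof of Lemma 2). Put $Q_x=D_{x_1}A\cdots D_{x_L}A$ and $\beta_x=Q_x\mathbf1$, and define

$$\Delta_\theta(L)=\sum_{|x|=L}\|{\wedge^2Q_x}\|^{1/2},$$

with the Euclidean operator norm. This is submultiplicative in $L$ and continuous in $\theta$. We show that $\Delta_{\theta^*}(L)\to0$.

At $\theta^*$ the vectors $\beta_z$ span $\mathbb R^K$. Otherwise some row vector $g\ne0$ annihilates them all, including $\mathbf1$. Take a column $y\neq0$ with $\pi y=0$, where $\pi$ is stationary. Replacing $A^*$ by $A^*+\epsilon yg$ preserves the row sums and $\pi$. By induction on length it preserves every $\beta_z$, which contradicts (A3). Since $\beta_z=\sum_m\beta_{zm}$, the words $z$ of one fixed length $k$ already give a spanning set.

Let $\zeta_L$ be the true conditional law of the first state given the first $L$ letters $x$. It is proportional to $Q_x\mathbf1$, and it is a bounded martingale. Summing over words with $p_0(x)>0$, we get

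$$\sum_{|x|=L}\sum_{|z|=k}\frac{\|Q_x\beta_z\wedge Q_x\mathbf1\|}{p_0(x)}\le C\big\langle\|\zeta_{L+k}-\zeta_L\|\big\rangle\to0 .$$

By linearity the left side also tends to zero when the $\beta_z$ are replaced by the standard basis vectors.

Let $q_i$ be the columns of $Q_x$ and $q_+=\sum_iq_i$. Then $\|q_i\|\le\|q_+\|$. Decomposing each column along $q_+$ and orthogonally to it gives

$$\|q_i\wedge q_j\|\le\|q_i\wedge q_+\|+\|q_j\wedge q_+\|.$$

Hence $\sum_x\|{\wedge^2Q_x}\|/p_0(x)\to0$, and $\Delta_{\theta^*}(L)\to0$ by the Cauchy–Schwarz inequality. Choose $L_0$ with $\Delta_{\theta^*}(L_0)<1/2$, and shrink $\mathcal U$ so that this inequality persists. Then $\Delta_\theta(L)\le C\gamma^L$ on $\mathcal U$.

Now fix $\theta\in\mathcal U$ and a window of length $L_1$. Let $\mu$ be the law of its first state, and $\mu'$ the conditional law of that state given all earlier letters. If the window reads $x$, the two predictions of the next state are the normalizations of $\mu Q_x$ and $\mu'Q_x$. By (P1), $\mu\ge c\mu'$, so their distance is at most

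$$C\min\Big\{1,\frac{\|{\wedge^2Q_x}\|}{(\mu'\beta_x)^2}\Big\}\le C\frac{\|{\wedge^2Q_x}\|^{1/2}}{\mu'\beta_x}.$$

The conditional probability of $x$ is $\mu'\beta_x$, so the mean distance is at most $C\Delta_\theta(L_1)$. Coupling the two laws letter by letter proves the claim.

(End of proof of Lemma 2).

The definition of $I_e$ supplies informative words only along a subsequence of lengths. To reach every length we stretch words, using Simon's factorization forest theorem [15]. Related stretching arguments for distance automata appear in [16].

Simon's theorem concerns a morphism from words to a finite semigroup. It states that every nonempty word has a factorization tree of bounded height with the following properties. The leaves are letters, each internal node is the concatenation of at least two children, and the children of a node with at least three children all have the same idempotent image. The height bound depends only on the semigroup.

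**Lemma 3.** Let $R_1,\dots,R_M$ be nonnegative $k\times k$ matrices, and put $R_x=R_{x_1}\cdots R_{x_L}$. Let $\eta>0$ and let $L$ be sufficiently large. Every nonempty set $\mathcal X$ of words of length $L$ contains a word $x$ with the following property. For every integer $\nu\ge1$ there are at least $(|\mathcal X|e^{-\eta L})^\nu$ words $x'$, of a common length at most $\nu L$, such that

$$e^{-\eta\nu L}R_x(i,j)^\nu\le R_{x'}(i,j)\le e^{\eta\nu L}R_x(i,j)^\nu\qquad\text{for all }i,j .$$

(Proof of Lemma 3). Implied constants depend only on the matrices. The logarithm of a nonzero entry of $R_y$ is $O(|y|)$. The *pattern* of $y$ is the Boolean matrix marking the nonzero entries of $R_y$. Taking patterns is a morphism to a finite semigroup. Fix a large integer $J>k+2$.

*Decomposition.* Choose a factorization tree for each word of $\mathcal X$. Its nodes have total length $O(L)$. Among the $J^3$ ranges $[J^{3i},J^{3i+3})$, $1\le i\le J^3$, choose one, say $[\ell,J^3\ell)$, such that the nodes with length in it have total length $O(L/J^3)$.

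Call a node long if its length is at least $\ell$. There are $O(L/(J^3\ell))$ long nodes, and the root is long when $L$ is large. The children of long nodes that are not themselves long will be called *atoms*. They partition the word and form $O(L/(J^3\ell))$ maximal strings of consecutive siblings.

Cut each string greedily, between atoms, into *cells* with lengths in $[J\ell,(J+1)\ell)$. Group the cells into *runs* of $J$ consecutive cells. This leaves $O(J^2\ell)$ unused letters per string, and $O(L/J)$ in all. A cell contains at least three atoms, so all atoms and cells of a run have one idempotent pattern.

*Products of cells.* Fix such a pattern, and write $i\to j$ if its $(i,j)$ entry is nonzero. This relation is transitive. The indices with $i\to i$ split into classes of mutually related indices.

For a cell $y$ and a class $S$, let $g_y(S)=\log R_y(i,i)$ for a fixed $i\in S$. A path between members of $S$ lies in $S$ at all atom boundaries. The $S\times S$ entries of the first and last atoms are positive and equal to $e^{O(\ell)}$. Hence $\log R_y(i,j)=g_y(S)+O(\ell)$ for all $i,j\in S$.

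For $m\ge k$ cells and $i\to j$, we claim that

$$\log R_{y_1\cdots y_m}(i,j)=\max_{i\to S_1\to\cdots\to S_m\to j}\ \sum_{t=1}^mg_{y_t}(S_t)+O(m\ell+J\ell).\tag{11}$$

The entry is a sum over at most $k^m$ paths through the cell boundaries. By transitivity, such a path has fewer than $k$ steps that are not inside a class. Assign to each of them the class of the nearest earlier internal step, or of the first internal step if none is earlier. This changes the log weight by $O(J\ell)$ and gives the upper bound in (11).

Conversely, a sequence of classes in (11) changes class fewer than $k$ times. Choosing representatives gives a path whose step $t$ is inside $S_t$ with at most $k+1$ exceptions. This gives the lower bound.

*Stretching.* The *type* of a word records $\ell$, the positions and patterns of its cells, the unused letters, and the integer parts of all $g_y(S)$. There are at most $L/(J\ell)$ cells, and $g_y(S)=O(J\ell)$. For large $L$ there are therefore $\exp O(L\log J/J)$ types. Let $\mathcal X'$ be a largest type class and let $x\in\mathcal X'$.

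Replace each cell of $x$ by $\nu$ cells, chosen freely among those that occur at that position in words of $\mathcal X'$. Keep the unused letters once. A word of $\mathcal X'$ is determined by its cells, so we obtain at least $|\mathcal X'|^\nu$ words $x'$, of a common length at most $\nu L$.

Apply (11) to a run and to its replacement. A sequence of classes for the replacement is constant on all but at most $k$ of its $J$ groups of $\nu$ cells. Making it constant on those groups costs $O(\nu J\ell)$. Conversely, a sequence for the original run can be repeated groupwise. So each finite log entry of the replacement is $\nu$ times the original one, up to $O(\nu J\ell)$.

There are at most $L/(J^2\ell)$ runs and $O(L/J)$ unused letters, and all patterns are preserved. Expand $R_x$ and $R_{x'}$ over the $e^{O(L/J)}$ choices of indices at the ends of runs. The two matrices have the same zeros, and elsewhere

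$$\log R_{x'}(i,j)=\nu\log R_x(i,j)+O(\nu L/J).$$

Taking $J$ large proves the lemma.

(End of proof of Lemma 3).

For $e\in Z$ define

$$G_{e,L}(\epsilon)=\sum_{|x|=L}\min\{\epsilon w_e(x),\ \epsilon^2w_e(x)^2/p_0(x)\},$$

where a term with $p_0(x)=0$ equals $\epsilon w_e(x)$. Note that $G_{e,L}(a\epsilon)\le\max\{a,a^2\}G_{e,L}(\epsilon)$ for $a>0$.

**Lemma 4.**

(i) For fixed $C_0$, we have $G_{e,L}(N^{-s_e})\le N^{-1+o(1)}$ uniformly in $L\le\min\{T,C_0\log N\}$.

(ii) If $s_e>1/2$ and $\delta>0$, then for all large $N$ there is $L\le T$ with $L=O(\log N)$ and $G_{e,L}(N^{-s_e+\delta})\ge N^{-1+\delta/2}$.

(Proof of Lemma 4). We drop the index $e$. If the zero is visible, (i) follows from $G_L(\epsilon)\le L\epsilon$, and (ii) follows from one word with $p_0=0<w$. Assume that it is not visible. Then $w\le e^{CL}p_0$ on words of length $L$.

(i) Fix $\eta>0$ and write $L=t\log N$. If $t\le\eta$, then $G_L(N^{-s})\le N^{-1}Le^{CL}\le N^{-1+O(\eta)}$.

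Otherwise divide the words into boundedly many groups. The first has $w/p_0<e^{\eta L}$ and contributes at most $N^{-1+O(\eta)}$. The others have $e^{hL}\le w/p_0<e^{(h+\eta)L}$, for $h=\eta,2\eta,\dots$. A group with $I(h)=\infty$ is negligible. Any other group has $w$-weight at most $e^{-(I(h)-\eta)L}$ for large $N$, so it contributes at most

$$N^{-\max\{s+tI(h),\ 2s-t(h-I(h))\}+O(\eta)}.$$

Since $t\le\tau+o(1)$, definition (2) shows that the maximum is at least $1-o(1)$. As $\eta$ is arbitrary, (i) follows.

(ii) By (2), choose $h>0$ and $0<t<\tau$ such that $I=I(h)$ is finite and

$$1-tI>s-\delta/4,\qquad 1+t(h-I)>2s-\delta/2.\tag{12}$$

Add a start state $0$ with $a_{0j}=1/K$. Let $\hat R_m$ have entries $a_{ij}b_{jm}$ and a zero column $0$. Put

$$R_m=\begin{pmatrix}\hat R_m&\partial\hat R_m/\partial\theta_e\\0&\hat R_m\end{pmatrix}\quad\text{at }\theta^*,$$

where the other entries are held fixed in the derivative. These matrices are nonnegative. Each of $p_0(x)$ and $w(x)$ is a sum of $K$ fixed entries of $R_x$.

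Fix a small $\eta>0$. The positive values of $w$ on words of length $L_0$ lie in $O(L_0)$ dyadic ranges. So for arbitrarily large $L_0$ there is a set $\mathcal X$ of words of that length on which $w\ge e^{hL_0}p_0$, on which $w$ is constant up to a factor 2, and whose $w$-weight is at least $e^{-(I+\eta)L_0}$.

Fix such an $L_0$ large enough. Put $L=\lfloor t\log N\rfloor$, which is eventually at most $T$. Apply Lemma 3 with $\nu=\lfloor L/L_0\rfloor$. We obtain words of a common length at most $L$ that satisfy $w\ge e^{(h-O(\eta))L}p_0$ and have total $w$-weight at least $e^{-(I+O(\eta))L}$.

Extend these words to length $L$ in all possible ways. This preserves their total $p_0$-weight and does not decrease their total $w$-weight. At least half of the $w$-weight lies on words where $w/p_0$ is at least half the ratio of the two totals. Hence

$$G_L(\epsilon)\ge\min\{\epsilon,\epsilon^2e^{hL}\}\,e^{-(I+O(\eta))L}.$$

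Taking $\epsilon=N^{-s+\delta}$ and $\eta$ small, (12) gives (ii).

(End of proof of Lemma 4).

From now on $L_1=\lceil C_1\log N\rceil$, with $C_1$ so large that the bound of Lemma 2 is $o(1/|\mathcal N|)$. We write $\partial_e$ for derivatives in the $d$ coordinates.

**Lemma 5.** Let $0<|\delta|<1/8$ and $\rho_e=N^{-s_e+\delta}$. W.h.p.,

$$\sup_{\theta\in\Theta_\delta}\sum_e\rho_e|\partial_e\log\tilde p(X|\theta)|\le\begin{cases}N^{3\delta}&(\delta>0),\\N^{\delta/3}&(\delta<0).\end{cases}$$

(Proof of Lemma 5). The function $\log\tilde p(X|\theta)$ is a signed sum of at most $2N$ terms $\log f_I(X_I|\theta)$. The blocks have length $L\le\min\{T,L_1+1\}$, and at most two end at each position.

Consider one block, reading a word $x$ with $p_0(x)>0$. Abbreviate $f=f_I(x|\theta)$ and $f^*=f_I(x|\theta^*)$. By (P3), $f\ge f^*/2$ on $\Theta_\delta$. With $\rho=N^{-1/2+\delta}$, put

$$V_1=\sum_e\rho_e\frac{|\partial_ef^*|}{f^*},\qquad V_2=\frac{\rho^2}{f^*}\sum_{e,e'}\sup_{\Theta_\delta}|\partial_e\partial_{e'}f|,\qquad\chi(y)=\min\{y,y^2\}.$$

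Then $|f-f^*|/f\le\min\{1,2V_1+2V_2\}$. Therefore, throughout $\Theta_\delta$,

$$\sum_e\rho_e\Big|\frac{\partial_ef}f-\frac{\partial_ef^*}{f^*}\Big|\le2V_2+V_1\min\{1,2V_1+2V_2\}\le2\chi(V_1)+4V_2.\tag{13}$$

Put $\omega=N^{\max\{\delta,2\delta\}}$. In the path sums for the second derivatives, bound every entry by $\theta^*_e+C\rho$, and sum over $x$. With (P1), this gives

$$\langle V_2\rangle_{P_0}\le C\rho^2L^2(1+C\rho)^{2L}\le\omega N^{-1+o(1)}.$$

Differentiating once gives $V_1\le CL\rho+C\sum_{e\in Z}\rho_ew_e(x)/p_0(x)$. By Lemma 4(i),

$$\langle\chi(V_1)\rangle_{P_0}\le CL^2\rho^2+C\sum_{e\in Z}G_{e,L}(\rho_e)\le\omega N^{-1+o(1)}.$$

By Markov's inequality, the sum of (13) over all blocks is at most $\omega N^{o(1)}$ w.h.p.

It remains to bound the signed sum of the scores $S_I=\rho_e\partial_ef^*/f^*$. We have $|S_I|\le V_1$. Since $\sum_x\partial_ef_I(x|\theta^*)=0$, the mean of $S_I$ comes only from the words with $p_0(x)=0$. It vanishes for $e\notin Z$, and is at most $CG_{e,L}(\rho_e)$ in absolute value for $e\in Z$.

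Split the blocks into $O(\log^2N)$ separated families. By (P2) we may treat the scores in one family as independent. Truncation at 1 then gives

$$\Big\langle\Big|\sum_I\pm S_I\Big|\Big\rangle\le\sum_I|\langle S_I\rangle|+2\sum_I\langle\chi(|S_I|)\rangle+\Big(\sum_I\langle\chi(|S_I|)\rangle\Big)^{1/2}.$$

The right side is at most $(\omega+\sqrt\omega)N^{o(1)}$. Apply Markov's inequality with an extra factor $\log^3N$, and take a union bound over the families and coordinates. Both claimed bounds follow.

(End of proof of Lemma 5).

(Proof of Proposition 1).

*Part (a).* By Lemma 5, there is an event of $P_0$-probability $1-o(1)$ on which $\tilde p(X|\theta)=(1+o(1))\tilde p(X|\theta^*)$, uniformly in $\theta\in\Theta_{-\delta}$. By Lemma 2, this event also has $\tilde P_{\theta^*}$-probability $1-o(1)$. Hence $\|\tilde P_\theta-\tilde P_{\theta^*}\|\to0$ uniformly, and Lemma 2 gives (a).

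*Part (b).* We show that $1-\|P_\theta-P_0\|$ is smaller than every power of $1/N$, uniformly outside the relabelings of $\Theta_\delta$. This suffices, because

$$P_0(\Lambda(\theta)>N^{-D-1})\le N^{D+1}(1-\|P_\theta-P_0\|).$$

Indeed, applying this with $\delta/2$ in place of $\delta$, a union bound over $\mathcal N$ and (5) give (b).

First let $\theta$ lie outside the relabelings of $\mathcal U$. Along an infinite sequence generated by $\theta$, the word frequencies converge almost surely to the stationary output law of some closed class of states. By (A2), none of these is the true stationary law. The laws of infinite sequences under $\theta$ and $\theta^*$ are therefore mutually singular.

Let $p^+(x|\theta)$ be the largest probability of $x$ over the initial states, and put

$$H_\theta(L)=\sum_{|x|=L}\sqrt{p^+(x|\theta)p^+(x|\theta^*)}.$$

This is submultiplicative in $L$ and continuous in $\theta$. It is at most $K$ times the Hellinger affinity, so it tends to zero. Compactness gives $H_\theta(T)\le C\gamma^T$ uniformly. Hence $1-\|P_\theta-P_0\|\le(C\gamma^T)^n\le e^{-cN}$ for large $T$.

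Now let $\theta\in\mathcal U\setminus\Theta_\delta$. There are two cases.

If $|\theta-\theta^*|>N^{-1/2+\delta/8}$, use blocks of length $m_0$ that start after a large fixed time. By (A3) and (P1), for $\mathcal U$ small enough, their laws under $\theta$ and $\theta^*$ have Hellinger distance at least $c|\theta-\theta^*|$.

Otherwise some $e\in Z$ has $s_e>1/2$ and $\theta_e>N^{-s_e+\delta}$. Use blocks of the length $L$ given by Lemma 4(ii). We have $(\sqrt{a+b}-\sqrt a)^2\ge\frac18\min\{b,b^2/a\}$. By (P3) and the triangle inequality, the Hellinger distance is at least

$$c\sqrt{G_{e,L}(N^{-s_e+\delta})}-CLN^{-1/2+\delta/8}\ge c'N^{-1/2+\delta/4}.$$

In both cases the data contain a separated family of at least $cN/\log^2N$ blocks, each with squared Hellinger distance at least $cN^{-1+\delta/4}$. By (P2),

$$1-\|P_\theta-P_0\|\le\exp(-cN^{\delta/4}/\log^2N)+CN\gamma^{\log^2N},$$

as required.

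*Part (c).* Take a grid in $\Theta_\delta$ with spacing $\rho_eN^{-3\delta}$ in coordinate $e$. It has $O(N^{3d\delta})$ points. The ratio $\tilde p(X|\theta)/p_0(X)$ has mean at most one, so w.h.p. it is at most $N^{(3d+1)\delta}$ on the whole grid. By Lemma 5, it is then at most $CN^{(3d+1)\delta}$ on all of $\Theta_\delta$.

For each $\theta\in\mathcal N\cap\Theta_\delta$,

$$P_0\big(p(X|\theta)>\max\{p_0(X),2\tilde p(X|\theta)\}\big)\le2\|P_\theta-\tilde P_\theta\|=o(1/|\mathcal N|).$$

Thus w.h.p. $\Lambda\le CN^{(3d+1)\delta}$ on $\mathcal N\cap\Theta_\delta$. By symmetry and (b), this bound holds on all of $\mathcal N$. By (5), it holds on $\Theta$ with a larger constant. Replacing $\delta$ by $\delta/(3d+2)$ proves (c).

(End of proof of Proposition 1).

## V. Discussion

First, Theorems 1 and 2 give the comparison asked for in [3] when the redundancy lies in the edges. The Kullback information from the variational posterior to the Bayesian one is

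$$\sum_{e\in Z}\min\{\alpha_e,\tfrac12\}(1-s_e)\log N+o(\log N)$$

in mean. The approximation is therefore exact at order $\log N$ if and only if every zero has $s_e=1$, as happens when all zeros are visible.

Second, structure discovery changes at $\alpha_e=1/2$. Below this value, the optimal variational posterior gives an absent edge the expected count $N^{o(1)}$ at most. Above it, an absent edge with $s_e<1$ receives the count $N^{1-s_e+o(1)}$, which grows polynomially. The value $1/2$ is familiar from variational sparsity in topic models [17]. The Bayesian posterior has no such transition. It stays at the scale $N^{-s_e}$ for every prior, and by Proposition 1 this is the detection limit for the edge.

Third, the coefficient for a long sequence is not the limit of the coefficients for fixed length. In example (10) all words have positive probability, and the proof of Lemma 1 also works for the uniform initial distribution. For each fixed $T\ge3$ the Fisher information is therefore finite and nonsingular, and Laplace's method gives $d/2=6$ as $n\to\infty$ under the uniform prior. Theorem 1 gives the same value when $T=o(\log N)$. On one long sequence the coefficient is larger and transcendental. Hence the rationality theorem of [1] does not extend to dependent data, even for an identifiable, geometrically mixing HMM with three states.

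Finally, we have not treated redundant states or reducible true chains, including left-to-right chains with an absorbing state. Theorem 2 concerns global minimizers of (4). We also have no closed form for $s_e$ for a general structure, and the terms of order below $\log N$ remain open.

## VI. Conclusions

We determined the leading Bayesian and variational stochastic complexities of ergodic, identifiable HMMs with arbitrary structural zeros. One exponent for each zero governs the two coefficients, their difference, and the rate at which the structure can be learned. These exponents come from large deviations of long words, and they can be transcendental.
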